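\documentclass[12pt,a4paper]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\E}{\mathbb E}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Short Proofs of Consensus and Equilibrium Existence\\ under KL Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give elementary proofs of the two main results of Tang and Ogaku (2026) on conferences in which players reject opinions that are too distant in Kullback--Leibler (KL) divergence. The first result is that their cyclic protocol reaches exact consensus in finite time, given full-support beliefs, positive tolerances, and one listener who accepts everyone. We show by convexity that the largest pairwise KL divergence itself contracts in each cycle, which also bounds the number of conferences explicitly. The second result is that their information-acquisition game has a pure-strategy Nash equilibrium. In this game there are finitely many states and posteriors are bounded away from zero; the result assumes that conference costs are fully reimbursed and that tolerances are positive and continuous in residual risk. We reduce it to maximizing a continuous finite sum over a compact Euclidean set. The equilibrium obtained uses at most $\tau+2$ signals per player, where $\tau$ is the number of states.
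\end{abstract}

\section{Introduction}

A group that must agree on an action faces an obstacle when its members listen only to views near their own. In the model of \citet{TO}, a player with belief $p_i$ takes an opinion $q$ into account only when
\[
D_{\mathrm{KL}}(q\|p_i)\le\eta_i .
\]
Meeting all together may then change nobody's mind. Tang and Ogaku prove that, if tolerances are positive, a fully receptive player can bring about consensus by visiting the others in turn (their Proposition~1). They then let the players buy information, which determines both beliefs and tolerances. When the planner pays for the conferences and tolerances are positive and continuous, this game has a pure-strategy equilibrium (their Proposition~2). The proof of the second result builds on that of the first. We reprove both, with no additional hypotheses.

Our argument rests on an inequality that follows at once from convexity:
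\[
D_{\mathrm{KL}}\bigl(v+t(u-v)\,\|\,v\bigr)\le t\,D_{\mathrm{KL}}(u\|v),
\qquad 0\le t\le1 .
\]
It tells us how far the visiting player must move to be accepted, and it yields a formula from which the continuity of that move can be read off. Together with its mirror image, it also shows that each cycle shrinks the KL diameter of the group. For equilibrium existence, we observe that any experiment can be exchanged for one with few signals without altering the tolerances or the game's potential. No topology on experiments is then required.

\paragraph{Related work.}
The model descends from the averaging process of \citet{DG} and its bounded-confidence version in \citet{HK}. Tracking the diameter of the opinions is a standard device in that literature; see also \citet{Mo}. The principle that a shared mixture component reduces a convex divergence is familiar from strong data-processing inequalities \citep{Co,Ra}.

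The closest work is \citet{TO}, and we know of no other proof of its results. We keep three of its ideas: multiplying the averaging weights along a cycle, running the dynamics past the stopping time to a fixed horizon, and maximizing a weighted potential in the sense of \citet{MS}.

Bounding the number of posteriors by Carath\'eodory's theorem is standard in information design \citep{KG}. \citet{LT} and \citet{DS} handle a side constraint by adding a coordinate, and we treat residual risk in that way. Tang and Ogaku also use finite supports, citing \citet{Pi}, to compute best responses whose existence they obtain by weak$^*$ compactness. Here the reduction comes first and supplies existence.

\paragraph{Our contribution and paper organization.}
We simplify the original proof in three places. First, that proof contracts a total-variation diameter through a stochastic matrix, and passes between total variation and KL divergence by uniform continuity on a compact set. We work with the divergence throughout, so the norm, the matrix, and the compactness argument disappear. Second, its analysis of the mediator's step uses a second derivative and three cases. We replace this with one identity. Third, it establishes weak$^*$ compactness of the strategy space and weak$^*$ continuity of the payoffs, using the Riesz, Banach--Alaoglu, and Stone--Weierstrass theorems. We use Carath\'eodory's theorem instead. The explicit time bound and the finite support of the equilibrium come at no extra cost.

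Section~\ref{sec:model} describes the conferences and states the consensus result. Section~\ref{sec:info} adds information acquisition, and Section~\ref{sec:exist} states the existence result. Section~\ref{sec:future} discusses what is left open. The Appendix contains the complete proofs.

\section{Model}\label{sec:model}

All definitions of the model, here and in Section~\ref{sec:info}, are those of \citet{TO}.

\paragraph{Preliminaries.}
The players are $[n]=\{1,\dots,n\}$. We take $n\ge2$, since a lone player needs no bilateral meetings and the corresponding steps below are then trivial. Beliefs are probability measures on a space $(\Omega,\mathcal F)$ with a finite measurable partition $E_1,\dots,E_\tau$, and every initial belief $p_i(0)$ gives each cell positive mass. For beliefs $u,v$ and a profile $q=(q_1,\dots,q_n)$, write
\[
D(u\|v):=\sum_{k=1}^\tau u(E_k)\log\frac{u(E_k)}{v(E_k)},
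\qquad
d(q):=\max_{a,b\in[n]}D(q_a\|q_b).
\]
We call $d(q)$ the \emph{KL diameter}. The divergence $D$ is nonnegative, vanishes when $u=v$, and is convex in each argument.

\paragraph{KL acceptance.}
Player $i$ has a tolerance $\eta_i>0$. At time $t$, the players whose opinions $i$ accepts form the set $N_i(t):=\{j:D(p_j(t)\|p_i(t))\le\eta_i\}$. If a conference $C\subseteq[n]$ meets at time $t$, each $i\in C$ updates to
\[
p_i(t+1)=p_i(t)+\frac1{|C|}\sum_{j\in C\cap N_i(t)}\bigl(p_j(t)-p_i(t)\bigr),
\]
and the other beliefs do not change.

\begin{definition}
Player $h$ is a \emph{naive listener} if $N_h(t)=[n]$ for all $t$.
\end{definition}

Fix a naive listener $h$ and list the other players as $j_1,\dots,j_{n-1}$. A \emph{stage} with target $j$ repeats the conference $\{h,j\}$ up to and including the first meeting at which $j$ accepts $h$. A \emph{cycle} consists of the stages with targets $j_1,\dots,j_{n-1}$, in this order. The protocol runs cycles until everyone accepts everyone, and then convenes $[n]$ once. For integers $m\ge0$, put
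\[
M(m):=(n-1)\,m\,2^{(m+1)(n-2)} .
\]

\begin{proposition}\label{prop:consensus}
If the initial beliefs have full support on the partition, all tolerances are positive, and $h$ is a naive listener, then the protocol ends in exact consensus after finitely many conferences. Their number is at most $(m+1)M(m)+1$ for any integer $m\ge0$ with $d(p(0))\le2^m\min_i\eta_i$.
\end{proposition}

\section{Information acquisition}\label{sec:info}

In the game, players first choose experiments simultaneously. They then see their signals, deliberate, and take a common action.

\paragraph{Environment.}
The state $J\in[\tau]$ has a prior $p$ with all $p_k>0$, and $X=x_J$ is the quantity to be estimated. For a fixed $\varepsilon\in(0,\min_kp_k)$, posteriors lie in
\[
K:=\{\rho\in\Delta([\tau]):\rho(k)\ge\varepsilon\text{ for all }k\}.
\]
An \emph{experiment} is a Borel probability measure on $K$ with mean $p$. Let $\mathcal D$ be the set of profiles $\mu=(\mu_1,\dots,\mu_n)$ of experiments. The posteriors $\Pi=(\Pi_1,\dots,\Pi_n)$ are independent given the state, with joint law
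\begin{equation}\label{eq:law}
\Pr\nolimits_\mu(J=k,\ \Pi\in d\pi)=p_k\prod_{j=1}^n\frac{\pi_j(k)}{p_k}\,\mu_j(d\pi_j).
\end{equation}

\paragraph{Endogenous acceptance tolerance.}
An experiment $\mu_i$ has a residual risk, which sets the tolerance of player $i$:
\[
R(\mu_i):=\int_K\Var_\rho(X)\,\mu_i(d\rho),
\qquad
\eta_i[\mu]:=H(R(\mu_i);\gamma_i).
\]
Here $\gamma_i>0$ is a fixed parameter. The law of total variance gives $R(\mu_i)\in[0,\Var_p(X)]$.

\begin{assumption}\label{ass:H}
Each $H(\cdot\,;\gamma_i)$ is continuous on $[0,\Var_p(X)]$, and is positive at $R(\mu_i)$ for every experiment $\mu_i$.
\end{assumption}

This is Assumption~2 of \citet{TO}. They also take $H$ to be nondecreasing and the mediator to be receptive to all opinions. The latter condition motivates the rule below, but neither enters our proofs.

\paragraph{The mediator's adjustment.}
A mediator $h$ visits the others in a fixed cyclic order. A stage now takes a single step. If the mediator holds $u$ and the target $j$ holds $v$, both adopt $v+\frac12\theta(u,v;\eta_j)(u-v)$, where
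\[
\theta(u,v;e):=\max\bigl\{t\in[0,1]:D\bigl(v+t(u-v)\|v\bigr)\le e\bigr\},\qquad e>0 .
\]

\paragraph{Global consensus.}
Let $q^r$ be the profile after $r$ such stages, starting at $q^0=\pi\in K^n$. We define $q^r$ for all $r\ge0$, whether or not the protocol has stopped. The stopping time, the consensus, and the action are
\[
\ell:=\inf\{r\ge0:d(q^r)\le\min_i\eta_i\},
\qquad
p^*(\pi;\eta):=\frac1n\sum_{j=1}^nq_j^\ell,
\qquad
y(\pi;\eta):=\E_{p^*(\pi;\eta)}[X].
\]
The next statement is Lemma~1 of \citet{TO}, with an explicit horizon added.

\begin{lemma}\label{lem:cont}
If $m\ge0$ is an integer with $\log(1/\varepsilon)\le2^m\min_i\eta_i$, then $\ell\le M(m)$ for every $\pi\in K^n$. The maps $p^*$ and $y$ are continuous on $K^n\times(0,\infty)^n$.
\end{lemma}

\paragraph{Ex ante utilities.}
Under full reimbursement, no player pays for conference time. Player $i$ therefore receives $U_i(\mu):=-r_iL(\mu)-c_i(\mu_i)$, where $r_i,\kappa_i>0$ and
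\[
L(\mu):=\E_\mu\bigl[(y(\Pi;\eta[\mu])-X)^2\bigr],
\qquad
c_i(\mu_i):=\kappa_i\int_KD(\rho\|p)\,\mu_i(d\rho).
\]
We denote the game with these payoffs on $\mathcal D$ by $\mathcal G^0$.

\section{Existence Results}\label{sec:exist}

\paragraph{Weighted-potential property.}
Following \citet{TO}, set
\[
\Phi(\mu):=-L(\mu)-\sum_{j=1}^n\frac{c_j(\mu_j)}{r_j}.
\]
The difference $U_i-r_i\Phi$ does not depend on $\mu_i$. Hence no player gains by deviating from a maximizer of $\Phi$, and the task is to show that a maximizer exists.

\begin{proposition}\label{prop:exist}
Let Assumption~\ref{ass:H} hold, and let the weights $r_i,\kappa_i>0$ be arbitrary. Then $\Phi$ attains its maximum over $\mathcal D$, and it does so at a profile in which each experiment is supported on at most $\tau+2$ posteriors. Every maximizer of $\Phi$ is a pure-strategy Nash equilibrium of the fully reimbursed game $\mathcal G^0$. In particular, such an equilibrium exists.
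\end{proposition}

Deviations here range over all experiments, including those with infinite support.

\section{Future Work}\label{sec:future}

The proof of Proposition~\ref{prop:consensus} uses only that $D$ is nonnegative, zero on the diagonal, convex in each argument, and finite on the initial pairs of beliefs. It therefore applies to any acceptance rule with these properties. One example is KL divergence on all of $\mathcal F$, provided the initial pairwise divergences are finite.

Two limitations remain. The bound $M(m)$ is exponential in $n$, and we do not know whether a polynomial bound holds. Also, Proposition~\ref{prop:exist}, like the original, requires full reimbursement. The supplementary results of \citet{TO} on retained conference costs and on computation are not reproved here, and we do not use them.

\begin{appendices}
\counterwithin{lemma}{section}
\numberwithin{equation}{section}

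\section{Proof of Proposition \ref{prop:consensus}}

Write $\co(q)$ for the convex hull of the beliefs in a profile $q$. Since $D$ is convex in each argument and $D(v\|v)=0$, for $t\in[0,1]$ we have
\begin{gather}
D\bigl(v+t(u-v)\|v\bigr)\le tD(u\|v),
\qquad
D\bigl(v\|v+t(u-v)\bigr)\le tD(v\|u),\label{eq:scale}\\
D(u\|v)\le d(q)\qquad\text{for all }u,v\in\co(q).\label{eq:hull}
\end{gather}
Say that a stage with target $j$ has \emph{weight} $\alpha\in[0,1]$ if it replaces both $q_h$ and $q_j$ by $\alpha q_h+(1-\alpha)q_j$. By \eqref{eq:hull}, such a stage never increases $d$.

\begin{lemma}\label{lem:cycle}
Let $m\ge0$ be an integer. Then $M(m)$ stages in cyclic order, each of weight at least $\beta:=2^{-m-1}$, multiply the KL diameter by at most $2^{-m}$.
\end{lemma}

\begin{proof}
Consider one cycle, starting from $q$, with weights $\alpha_1,\dots,\alpha_{n-1}$. Its $s$th stage produces the belief
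\[
z_s=\alpha_sz_{s-1}+(1-\alpha_s)q_{j_s}\in\co(q),\qquad z_0:=q_h,
\]
and at its end every player holds one of $z_1,\dots,z_{n-1}$. For $1\le a<b\le n-1$, the recursion gives
\[
z_b=z_a+t(w-z_a),\qquad w\in\co(q),\qquad 1-t=\alpha_{a+1}\cdots\alpha_b\ge\beta^{n-2}.
\]
By \eqref{eq:scale} and \eqref{eq:hull}, both $D(z_b\|z_a)$ and $D(z_a\|z_b)$ are at most $t\,d(q)$. So a cycle multiplies $d$ by at most $1-\beta^{n-2}\le\exp(-\beta^{n-2})$. The $M(m)$ stages form $m/\beta^{n-2}$ cycles, which multiply $d$ by at most $\exp(-m)\le2^{-m}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:consensus}]
Full support makes $d(p(0))$ finite, so there is an integer $m\ge0$ with $d(p(0))\le2^m\min_i\eta_i$. Suppose a stage begins with listener belief $u$, target belief $v$, and diameter at most $d(p(0))$. After $s$ rejections, the target still holds $v$ and the listener holds $v+2^{-s}(u-v)$. By \eqref{eq:scale}, the target accepts this opinion for some $s\le m$, and the two then take their midpoint. The stage thus lasts at most $m+1$ conferences and has weight $2^{-s-1}\ge2^{-m-1}$. It does not increase $d$, so the same holds for every stage.

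Unless the protocol has stopped earlier, Lemma~\ref{lem:cycle} gives $d\le\min_i\eta_i$ after $M(m)$ stages. Everyone then accepts everyone, and the final conference gives all players the same average belief.
\end{proof}

\section{Proof of Lemma \ref{lem:cont}}

\begin{proof}
For $u,v\in K$ and $e>0$, put $f(t):=D(v+t(u-v)\|v)$. Then
\begin{equation}\label{eq:theta}
\theta(u,v;e)=\max_{0\le t\le1}\ \frac{t\,e}{\max\{e,f(t)\}} .
\end{equation}
Indeed, for any $t$, set $s:=e/\max\{e,f(t)\}\le1$. By \eqref{eq:scale}, $f(st)\le sf(t)\le e$, so $st\le\theta$. Equality holds at $t=\theta$, where $s=1$.

Formula \eqref{eq:theta} expresses $\theta$ as the maximum of a jointly continuous function over a fixed compact interval. So $\theta$ is continuous, and each $q^r$ is continuous in $(\pi,\eta)$.

Now suppose $\log(1/\varepsilon)\le2^m\min_i\eta_i$. Since $D\le\log(1/\varepsilon)$ on $K\times K$, taking $t=1$ in \eqref{eq:theta} shows that each stage has weight $\theta/2\ge2^{-m-1}$. Lemma~\ref{lem:cycle} gives $\ell\le M(m)$. From time $\ell$ on, $d$ stays at most $\min_i\eta_i$. Every later stage therefore has $\theta=1$ and preserves the sum of the beliefs. Hence
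\[
p^*=\frac1n\sum_{j=1}^nq_j^{M(m)},
\]
and the right side is continuous. The open sets $\{\eta:\log(1/\varepsilon)<2^m\min_i\eta_i\}$ cover $(0,\infty)^n$, so $p^*$ and $y$ are continuous everywhere.
\end{proof}

\section{Proof of Proposition \ref{prop:exist}}

We use Carath\'eodory's theorem: if $S\subset\mathbb R^N$ is compact, then $\co S$ is compact and each of its points is a convex combination of $N+1$ points of $S$ \citep[Theorems 17.1 and 17.2]{Ro}. The mean of any probability distribution on $S$ lies in every closed half-space containing $S$, and hence in $\co S$.

\begin{proof}
By \eqref{eq:law},
\begin{equation}\label{eq:Phi}
\Phi(\mu)=\int_{K^n}G(\pi;\eta[\mu])\prod_{j=1}^n\mu_j(d\pi_j),
\end{equation}
where
\[
G(\pi;\eta):=-\sum_{k=1}^\tau p_k\bigl(y(\pi;\eta)-x_k\bigr)^2\prod_{j=1}^n\frac{\pi_j(k)}{p_k}
-\sum_{j=1}^n\frac{\kappa_j}{r_j}D(\pi_j\|p).
\]
Lemma~\ref{lem:cont} shows that $G$ is continuous on $K^n\times(0,\infty)^n$.

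\medskip
\noindent\textit{(i) Reduction to finitely many posteriors.}
Fix $\mu\in\mathcal D$ and a player $i$. Holding $\eta[\mu]$ fixed, integrate out the other players:
\[
g(\rho):=\int_{K^{n-1}}G\bigl((\rho,\pi_{-i});\eta[\mu]\bigr)\prod_{j\ne i}\mu_j(d\pi_j).
\]
This function is continuous by dominated convergence. Apply Carath\'eodory's theorem to the image of $K$ under
\[
T(\rho):=\bigl(\rho(1),\dots,\rho(\tau-1),\ \Var_\rho(X),\ g(\rho)\bigr)\in\mathbb R^{\tau+1}.
\]
It gives a probability measure $\mu_i'$, supported on at most $\tau+2$ points of $K$, with $\int T\,d\mu_i'=\int T\,d\mu_i$. The first $\tau-1$ coordinates show that $\mu_i'$ is an experiment. The next shows that replacing $\mu_i$ by $\mu_i'$ leaves the tolerances unchanged. The last then gives
\[
\Phi(\mu_i',\mu_{-i})=\int g\,d\mu_i'=\int g\,d\mu_i=\Phi(\mu).
\]
Doing this for $i=1,\dots,n$ in turn shows that every value of $\Phi$ on $\mathcal D$ is taken at a profile of the form
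\begin{equation}\label{eq:finite}
\mu_i=\sum_{a=1}^{\tau+2}w_{ia}\delta_{\rho_{ia}},\qquad
w_{ia}\ge0,\quad\rho_{ia}\in K,\quad\sum_aw_{ia}=1,\quad\sum_aw_{ia}\rho_{ia}=p .
\end{equation}

\medskip
\noindent\textit{(ii) Maximization.}
The arrays $(w,\rho)$ in \eqref{eq:finite} form a compact subset of a Euclidean space, which is nonempty because $p\in K$. On this set, $\eta_i=H\bigl(\sum_aw_{ia}\Var_{\rho_{ia}}(X);\gamma_i\bigr)$ is continuous and positive by Assumption~\ref{ass:H}. Thus \eqref{eq:Phi} is a finite sum of continuous functions of $(w,\rho)$, and it attains a maximum. By (i), this is the maximum of $\Phi$ on all of $\mathcal D$.

Finally, if $\mu^*$ is any maximizer and $\nu_i$ is any experiment, then
\[
U_i(\nu_i,\mu^*_{-i})-U_i(\mu^*)=r_i\bigl[\Phi(\nu_i,\mu^*_{-i})-\Phi(\mu^*)\bigr]\le0 .\qedhere
\]
\end{proof}

\end{appendices}
\end{document}
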